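# Limits of Compositional Synthesis of Edit Functions for Opacity Enforcement without Shared Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds on the compositional synthesis of edit functions for opacity enforcement. The bounds hold for deterministic acyclic components that share no events, so that the only coupling is a limit $n$ on consecutive erasures. Under the edit constraint of Mohajerani, Ji and Lafortune, we obtain three results for every fixed $n\ge2$. First, deciding whether an edit function exists is PSPACE-complete. Second, for $m$ components with $N$ states each, the running time $N^{O(m)}$ of monolithic synthesis is optimal up to a constant in the exponent, assuming the Exponential Time Hypothesis. Third, and unconditionally, there are solvable instances on which every correct modular edit structure made of deterministic automata has exponentially many states, nearly as many as the monolithic structure. For the stricter constraint in which insertions do not reset the erasure count, we prove PSPACE-completeness on the same class of systems for every fixed $n\ge1$.

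## I. INTRODUCTION

A discrete event system is opaque when an intruder who knows its model and watches its output can never be certain that it is in a secret state. A system that lacks this property may be protected by altering what the intruder sees. Insertion functions [2] add fictitious events for this purpose, and edit functions [3], [4] may also erase genuine ones. Later work combines editing with supervision [5] and treats incomparable observations [6]. A recent survey is [7].

Mohajerani, Ji and Lafortune [1] study edit functions for modular systems under a limit on consecutive erasures. Their algorithm, CA-AES, abstracts each component, builds a local game for it, and computes a modular supervisor for these games together with an automaton that counts erasures. This avoids the monolithic All Edit Structure (AES). However, the algorithm omits some edit decisions and may return nothing on a solvable instance. It is natural to ask whether a better algorithm could solve every solvable instance and still keep the savings of the modular form.

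We consider this question in the case that looks most favorable. The components are deterministic, so observers cost nothing. They are acyclic, and their alphabets are pairwise disjoint. For every fixed erasure limit $n\ge2$ we prove the following.

1. Deciding whether an edit function exists is PSPACE-complete (Theorem 1).
2. Under the Exponential Time Hypothesis, the problem needs time $N^{\Omega(m)}$ for $m$ components with $N$ states each (Theorem 2).
3. On some solvable instances with $m$ components of $O(m^2)$ states, every valid modular edit structure has at least $2^{m-1}$ states in total (Theorem 3). The modules may be arbitrary deterministic automata, may observe all events and decisions, and need only implement one edit function. With larger components, the bound reaches the monolithic size raised to the power $1-o(1)$.

In [1], an insertion resets the erasure count. The hardness does not depend on this convention: without it, the problem is PSPACE-complete on the same class of systems for every fixed $n\ge1$ (Theorem 4). All four results concern meeting the prescribed limit exactly.

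Hardness results are known for modular supervisory control [8], [9], modular opacity verification [10], and service composition [11]. Those reductions coordinate the components through shared events or through specifications that grow with the instance. Here the only specification is the erasure counter, which has four states when $n=2$. We know of no earlier lower bound for edit function synthesis in this setting.

The closest work in technique is that of Amarilli and Paperman [12]. Building on Warmuth and Haussler [13], they show that it is NP-hard to decide whether given strings can be interleaved into a word of $(ab)^*$. The idea of making long runs in different strings interlock appears there. We design runs that admit only one interleaving and carry addressed messages, which lets independent components simulate an alternating game. The last step of Theorem 3 is the standard fooling-set argument for equality [14]. The work in that proof lies in removing all freedom from the edit function, so that the modules cannot communicate through its decisions.

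The paper is organized as follows. Section II reviews the model. Section III shows how independent components can exchange messages. Sections IV and V prove the bounds on time and on size. Section VI treats the stricter constraint, and Section VII concludes.

## II. SYSTEM MODEL AND BACKGROUND

### A. Modular Systems and Safe Languages

We use the model of [1]. A modular system consists of finite automata $G_1,\dots,G_m$. Each $G_i$ has an alphabet $\Sigma_i$ of observable events and a set of secret states. Nondeterministic components may have local unobservable transitions, while deterministic components have none. A state of the synchronous composition is secret if one of its coordinates is secret. The system is *independent* if the alphabets $\Sigma_i$ are pairwise disjoint.

Let $L$ be the observable language of the composition. The *safe language* $L_{\rm safe}$ consists of the strings of $L$ none of whose prefixes leads only to secret states. We assume $\epsilon\in L_{\rm safe}$, since otherwise editing cannot help.

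The state estimate of an independent system is the product of the local estimates. Such a product contains only secret states exactly when one of its factors does. Hence $L$ and $L_{\rm safe}$ are the sets of interleavings of the local languages $L_i$ and of the local safe languages $S_i$, respectively.

We specify a deterministic component by prefix-closed regular languages $S_i\subseteq L_i$. The component runs their automata in parallel, and its state is secret once the string has left $S_i$.

### B. Edit Functions and Edit Constraints

When the system generates an event $e$, the editor makes a *decision*. It inserts a possibly empty string, and then either *delivers* $e$ or *erases* it. An erasure with no insertion is *silent*. A *history* is a sequence of events with their decisions. Its *input* is the string of events, and its *output* is the string of inserted and delivered letters.

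**Definition 1 (Edit constraints).** A counter $c$ starts at $0$. A delivery sets it to $0$, a silent erasure increases it by one, and an erasure after a nonempty insertion sets it to $1$. The constraint $\Phi_n$ requires $c\le n$ at all times. The *strict* constraint $\Phi_n^{\rm s}$ is the same, except that every erasure increases $c$ by one.

The constraint $\Phi_n$ is the one implemented by the specification automaton of [1, Sec. V]. We use it everywhere except in Section VI.

A history is *legal* if its input is in $L$, its output is in $L_{\rm safe}$, and it satisfies the constraint. An *edit function* chooses each decision from the input so far. The system is *enforceable* if some edit function produces a legal history for every string of $L$. After a history with output $o$, a letter $e$ is *available* if $oe\in L_{\rm safe}$.

Fix an encoding of event–decision pairs as strings, and encode histories by concatenation. The transition labels used in [1] give one such encoding. Our lower bound holds for all of them.

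**Definition 2 (Modular edit structure).** A *modular edit structure* is a finite set of deterministic automata, called modules. Each module has its own alphabet and ignores all other symbols. A history is *allowed* if it is legal and every module can execute its encoding. The structure is *valid* if, for every allowed history and every event that can follow its input in $L$, some decision for that event gives an allowed history. Its *size* is the total number of states of its modules.

The supervisors of CA-AES, together with the local automata that they control, form a structure of this kind. Validity is what is needed to extract an edit function from them. The definition does not require maximal permissiveness, and it provides the legality check at no cost in size.

## III. COMMUNICATION WITHOUT SHARED EVENTS

All our reductions start from the following game.

**Definition 3 (Relay game).** There are $m\ge2$ registers. Register $i$ has a finite value set $V_i$ and an initial value. There are $T$ steps and a sequence of *holders* $\pi(0),\dots,\pi(T)$, which contains every register and has $\pi(0)=\pi(T)=1$. Step $t$ produces a bit $b_t$, and register $\pi(t)$ is updated by a given function of $t$, its value and $b_t$.

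- If $\pi(t-1)\ne\pi(t)$, the step is a *transfer*. The bit $b_t$ is a given function of $t$ and the value of register $\pi(t-1)$.
- Otherwise the step is a *choice*, designated as a *system*, *editor* or *guarded* choice. Register $1$ has no editor choice, and every other register has at most one.

A *play* is a bit sequence that obeys the transfer rules. It is *accepting* if register $1$ ends in a given set $F\subseteq V_1$. In the game, the system and the editor select the bits of their own choices with full information, and all guarded bits are $0$. The system wins if the play is accepting, and the editor wins otherwise.

Guarded choices are needed only in Section V. A *round trip* is a sequence of steps in which the holder passes through $1,2,\dots,m,1$.

We now encode the game by strings. Fix $d\ge1$ and let $B=4T+3$. Component $i$ has the *filler* $z_i$ and the *marks* $x_i,x_i',y_i,u_i^0,u_i^1$. For a transfer of bit $b$ from $i$ to $j$ at step $t$, put $\lambda=4t+2b$. The *send word* of $i$ and the *receive word* of $j$ are, respectively,

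$$
x_i^{\lambda}\,z_i^{2d}\,x_i^{B-\lambda+2}
\qquad\text{and}\qquad
z_j^{\lambda d}\,x_j^{2}\,z_j^{(B-\lambda+2)d}.
$$

The *choice word* of a choice held by $i$ is one mark followed by $z_i^d$. The mark is given by this table.

| Choice | Bit $0$ | Bit $1$ |
|---|---|---|
| system | $x_i$ | $x_i'$ |
| editor | $u_i^0$ | $u_i^1$ |
| guarded | $x_i$ | $y_i$ |

A *script* of component $i$ is the concatenation of its words for all steps that involve it, in order. Its chosen and received bits are arbitrary, and its sent bits are computed from its own register. Scripts of component $1$ begin with the additional word $z_1^{d+1}$, which we regard as step $0$. Such a script is *accepting* if its register ends in $F$.

All scripts of one component have the same numbers of marks and of fillers. Their prefixes are generated by an acyclic deterministic automaton with $O(d|V_i|T^2)$ states, which stores the step, the register value and the current prefix of the current word.

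The *canonical string* of a play starts with $z_1^{d+1}$ and lists the steps in order. A choice contributes its choice word, and a transfer contributes

$$
(x_iz_j^d)^{\lambda}\,(x_jz_i^d)^2\,(x_iz_j^d)^{B-\lambda+2}. \tag{1}
$$

It is an interleaving of one script from each component.

A string is *sparse* if, after its first $d+1$ letters, it consists of groups made of one mark followed by at most $d$ fillers. It is *tight* if it consists of $d+1$ fillers followed by groups with exactly $d$ fillers each. Canonical strings are tight.

**Example 1.** Let $d=1$ and $T=2$, and let component $1$ send $0$ to component $2$ at step $1$. The words $x_1^4z_1^2x_1^9$ and $z_2^4x_2^2z_2^9$ interlock as $(x_1z_2)^4(x_2z_1)^2(x_1z_2)^9$. If the receiver instead uses its word for bit $1$, namely $z_2^6x_2^2z_2^7$, then after $(x_1z_2)^4$ neither component can supply a mark.

The next lemma shows that sparseness alone forces all components to follow the game.

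**Lemma 1.** Let $s$ be a sparse interleaving of prefixes of scripts, one for each component. Suppose that the last letter of $s$ completes the script of component $1$. Then $s$ is the canonical string of a play.

*Proof:* Define the *height* of a component as its number of fillers so far minus $d$ times its number of marks. For component $1$, add $Bd-(d+1)$, which is positive. A sparse string with $k$ marks has at most $d+1+dk$ fillers, with equality exactly when it is tight. Therefore

$$
\text{the heights sum to at most } Bd, \text{ with equality only at tight prefixes.} \tag{2}
$$

A receive word takes the height from $0$ to $Bd$, and a send word takes it from $Bd$ to $0$. Choice words and the word of step $0$ end at height $Bd$. Since $4\le\lambda<B$, the height is positive in the interior of every word. Thus heights are nonnegative. Call a component of height $0$ *idle*. Its next word, if any, is a receive word.

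A *completion* is a moment at which a component finishes a word other than a send word. That component has height $Bd$. By (2), the current prefix is then tight and all other components are idle. Note also that an idle component that moves cannot become idle again before a completion of its own.

We show by induction that the prefix ending at the $(t+1)$st completion is canonical for steps $0,\dots,t$. Component $1$ is not idle during step $0$, so the first completion is its own. The other components are then idle and so have not moved. This proves the case $t=0$.

Let $1\le t\le T$ and $i=\pi(t-1)$. Consider the segment from the end of step $t-1$ to the next completion, which exists by the hypothesis on $s$. The segment consists of groups with exactly $d$ fillers. Any component other than $i$ that moves in it is not idle at its end, so it must be the component that completes. Hence at most one other component moves.

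Suppose step $t$ is a choice. Then $i$ is not idle during its choice word, so the completion is its own and the segment is that word.

Suppose step $t$ is a transfer, with send parameter $\lambda$. The send word starts with two marks, which cannot be adjacent in the segment. So exactly one other component $j$ moves. It generates exactly one receive word, say with parameter $\lambda'$. Component $i$ ends idle, so it generates exactly its send word.

Consider the first mark of $j$. The next letter of the segment is a filler. It belongs to $i$, because the next letter of $j$ is a mark. So before the first mark of $j$, component $i$ has generated $\lambda$ marks and $r$ fillers in the segment, with $0\le r<2d$, and $j$ has generated $\lambda'd$ fillers. These letters form complete groups, so

$$
\lambda'd+r=\lambda d .
$$

Both $\lambda$ and $\lambda'$ are even, which gives $r=0$ and $\lambda'=\lambda$. The parameter determines the step and the bit. Hence $j=\pi(t)$, and $j$ receives the bit that was sent. Finally, the $2d$ fillers of $i$ must precede its next mark, so they fill the groups of the two marks of $j$. The segment is therefore (1).

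The completion of step $T$ ends the script of component $1$, so it is the end of $s$. ∎

## IV. FROM RELAY GAMES TO EDIT FUNCTION SYNTHESIS

### A. The Reduction

Fix $n\ge2$ and take $d=n-1$. Call the input positions $n+1,2n+1,3n+1,\dots$ *critical*. A string of marks and fillers with a mark at every critical position is sparse. In a canonical string, the marks occupy exactly the critical positions.

Given a relay game, let $D$ be the sum of the script lengths of the $m$ components. Let $S_i$ be the prefix closure of the following strings, where $e\in\{z_i,y_i\}$, $b\in\{0,1\}$, and $w,a_i^0,a_i^1$ are new letters:

- $w^j\,e\,w^{D-j}$ for $0\le j\le D$, if $i=1$;
- $e$, if $i>1$ has no editor choice;
- $e\,a_i^b$, $\ a_i^b\,e$ and $a_i^b\,u_i^{1-b}$, if $i$ has an editor choice.

Thus $x_i$ and $x_i'$ are never available, and at most one of $u_i^0,u_i^1$ is available at any time. We say that the editor *commits* to $b$ in component $i$ when it outputs $a_i^b$. All maximal strings of $L_{\rm safe}$ have the same length $M>D$. Put

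$$
\ell=n(M+1)+1 .
$$

Extend each accepting script of component $1$ by the *padding* $x_1^{\ell-D}$. Let $L_i$ consist of $S_i$ and all prefixes of the resulting scripts. These languages define an independent system $\mathcal G$ of deterministic acyclic components, each with at most eight events. Every script begins with the unsafe string $z_iz_i$, so the safe part and the script part of a component overlap in only two states. For fixed $n$, component $i$ therefore has $O(|V_i|T^2)$ states.

Since $\ell-D>D+1$, every string of $L$ has length at most $\ell$. Length $\ell$ is reached only if every component generates a whole script, and component $1$ generates an accepting script with its padding.

For a legal history with input $s$, output $o$ and counter $c$, define the *deficit*

$$
\delta=1+n|o|+c-|s| .
$$

Initially $\delta=1$. A decision is *lazy* if it is a silent erasure at $c<n$, or an erasure that inserts one available letter at $c=n$.

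**Lemma 2.** The following hold for legal histories of $\mathcal G$.

1. A silent erasure preserves $\delta$. A decision that outputs $k\ge1$ letters changes $\delta$ by $nk-c$ if it erases, and by $nk-c-1$ if it delivers.
2. A positive deficit can become nonpositive only if $\delta=1$ and the current event is available and at a critical position.
3. If $|s|=\ell$, then $\delta\le0$.
4. Lazy decisions preserve $\delta$, and one exists unless $|s|=\ell-\delta$.

*Proof:* Part 1 follows from Definition 1. Since $c\le n$, the deficit decreases only on a delivery without insertion at $c=n$, and then by one. If also $\delta=1$, then $|s|=n(|o|+1)$, so the event is at a critical position. This gives part 2. Part 3 follows from $|o|\le M$ and $c\le n$. For part 4, preservation follows from part 1. A lazy decision fails to exist only when $c=n$ and $|o|=M$, and then $\delta=\ell-|s|$. ∎

**Proposition 1.** The system $\mathcal G$ is enforceable under $\Phi_n$ if and only if the editor has a winning strategy in the relay game.

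*Proof:* The relay game is finite, so one of the players has a winning strategy.

Suppose the system has one, and fix any edit function. Generate a canonical string as follows. Use the winning strategy at system choices and bit $0$ at guarded choices. At an editor choice, use a bit $b$ for which $u_i^b$ is not available. The play is accepting, so the padding can be appended. The resulting string has length $\ell$, and none of its critical events is available. By parts 2 and 3 of Lemma 2, the edit function fails on it.

Now suppose the editor has a winning strategy. View it as a function of the earlier choice bits, extended arbitrarily to all values of these bits. We define an edit function. While $\delta=1$, it erases silently at noncritical positions. If the event at a critical position is available, it delivers that event. Then $\delta=0$, and by part 4 of Lemma 2 lazy decisions handle all remaining input. If the event is not available, it erases the event and inserts one letter, chosen by the first applicable rule below.

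- (a) Suppose there is an uncommitted editor choice such that the marks of all earlier choices have occurred, counting the current event. For the earliest such choice, commit to the bit given by the strategy.
- (b) Insert $w$ if it is available.
- (c) Insert any available letter.

These erasures are lazy. Hence the function can fail only on a string of length $\ell$ with no available critical event. Suppose there is such a string. Let $s$ be its prefix that ends with the script of component $1$, which is accepting.

Since $|s|\le D$, rule (c) is not used during $s$. So every $z_i$ and $y_i$ remains available throughout $s$, and every critical position of $s$ holds a mark other than the $y_i$. By Lemma 1, $s$ is the canonical string of an accepting play. All its guarded bits are $0$.

By induction over the editor choices, rule (a) commits each of them before its mark occurs. It does so at the mark of the preceding choice, or at position $n+1$ if there is no preceding choice. After a commitment to $b$ in component $i$, the letter $u_i^{1-b}$ is available, so $s$ contains $u_i^b$. The play thus follows the editor's winning strategy and is accepting, a contradiction. ∎

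### B. Complexity of Synthesis

**Theorem 1.** For every fixed $n\ge2$, enforceability of independent systems under $\Phi_n$ is PSPACE-complete. Hardness holds for deterministic acyclic components with at most eight events each.

*Proof:* Truth of a quantified Boolean formula with a matrix in conjunctive normal form is PSPACE-complete [15]. Given such a formula with $k$ variables, take $m=k+1$ and let register $i+1$ store the $i$th variable. In a first round trip, the registers choose their values in quantifier order. Existential variables are system choices, and universal variables are editor choices.

One further round trip is made for each clause. The transferred bit says whether a literal satisfying the clause has been found so far. Register $1$ keeps the conjunction of the returned bits and accepts if it is $1$. The system wins exactly when the formula is true. By Proposition 1, $\mathcal G$ is enforceable exactly when the formula is false. The reduction takes polynomial time, and PSPACE is closed under complement.

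For membership, allow arbitrary independent components and distinguish three cases.

- If $L_{\rm safe}$ is infinite, it contains all prefixes of some infinite string. The editor succeeds by erasing every event and inserting the next letter of that string.
- If $L_{\rm safe}$ is finite and $L$ is infinite, the editor fails, since any $n+1$ successive decisions must output a letter.
- If $L$ is finite, its strings are no longer than the total number of component states. The same holds for $L_{\rm safe}\subseteq L$. The editing game then has polynomial length and can be searched in polynomial space.

The cases can be told apart in polynomial space by looking for reachable cycles in the local observers, restricted to safe estimates in the case of $L_{\rm safe}$. ∎

For $m$ deterministic components with at most $N$ states and a bounded number of events each, monolithic synthesis takes time $N^{O(m)}$. The Exponential Time Hypothesis (ETH) [16] asserts that, for some $\eta>0$, 3-SAT on $k$ variables cannot be decided in time $O(2^{\eta k})$.

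**Theorem 2.** Assume ETH with constant $\eta$, and fix $n\ge2$. For every sufficiently large fixed $m$, no algorithm decides enforceability under $\Phi_n$ in time $O(N^{\eta m/3})$ for $m$ independent deterministic acyclic components with at most $N$ states and eight events each.

*Proof:* Distribute the $k$ variables of a 3-CNF formula evenly over registers $2,\dots,m$, and let the system choose all of them. Check the clauses as in Theorem 1. The resulting system is enforceable exactly when the formula is unsatisfiable, and $N\le2^{k/(m-1)}k^{O(1)}$.

The supposed algorithm would run in time $2^{2\eta k/3}k^{O(1)}$. The construction takes time polynomial in $mN$, which is within the same bound when $m$ is large. This contradicts ETH. ∎

## V. THE SIZE OF MODULAR EDIT STRUCTURES

The preceding results leave open whether a small modular edit structure always exists and is only hard to find. The next theorem excludes this without any complexity assumption.

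**Theorem 3.** Fix $n\ge2$. For all $m\ge2$ and $q\ge1$ there is an independent system of $m$ deterministic acyclic components, each with $O(2^q(mq)^2)$ states and at most eight events, such that:

1. the system is enforceable under $\Phi_n$;
2. every valid modular edit structure for it has size at least $2^{(m-1)q}$.

*Proof:* Put $k=(m-1)q$. Consider a relay game with five phases.

1. In a round trip whose transfers carry $0$, each of the registers $2,\dots,m$ makes $q$ system choices. The chosen bits form a vector $\alpha\in\{0,1\}^k$.
2. A second such round trip chooses $\beta\in\{0,1\}^k$. The registers keep $\alpha\oplus\beta$.
3. Register $1$ transfers $0$ to register $2$. Register $2$ makes a system choice $f$, followed immediately by an editor choice $g$, and returns $f\oplus g$.
4. In a round trip, every register makes one guarded choice. The disjunction of these bits is returned to register $1$.
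5. A last round trip returns the bit $[\alpha\ne\beta]$, which is $1$ exactly when $\alpha\ne\beta$.

Call $g$ *wrong* if $f\oplus g\ne[\alpha\ne\beta]$. A play is accepting if $g$ is wrong or some guarded bit is $1$. We have $T=O(mq)$, $|V_1|=O(1)$ and $|V_i|=O(2^q)$. The editor wins by choosing $g$ correctly. So the system $\mathcal G$ of Section IV has the stated size and is enforceable.

Call a legal history *lost* if the system can force a continuation in which some event has no legal decision. A valid structure allows no lost history. Call a legal history *early* if its input is a prefix of a canonical string that stops before the mark of $g$. Early histories have $\delta\ge1$ by Lemma 2. Finally, call a history *damaged* if $\delta\ge2$ or its output contains some $z_i$, $y_i$ or $u_i^b$.

*Step 1: an early damaged history is lost.* Along a canonical string, damage is permanent. Indeed, $\delta$ decreases only on a delivery, and the only events of such a string that can be delivered are the $z_i$, $y_i$ and $u_i^b$.

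Let the system continue along a canonical string, using an unavailable mark for $g$. If $\delta\ge2$ just before the first guarded choice, the system sets that guarded bit to $1$. Otherwise, the output already contains $z_i$, $y_i$ or $u_i^b$ for some $i$. Then $y_i$ is never available again, and the system sets the guarded bit of register $i$ to $1$. It sets all other guarded bits to $0$.

The play is accepting, so the padding extends the input to length $\ell$. By part 2 of Lemma 2 the deficit stays positive, and by part 3 the editor fails.

*Step 2: a premature, wrong or missing commitment is lost.* After a commitment to $b$, the mark $u_2^b$ is never available. If $b$ is wrong, the system uses this mark and sets the guarded bits to $0$. The play is accepting, and the editor fails by Lemma 2. If the editor commits before the mark of $f$ occurs, the system chooses $f$ so that $b$ is wrong. If there is no commitment when the mark of $g$ is due, neither mark is available, and the system uses the wrong one.

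*Step 3: all decisions before the mark of $f$ are forced.* Fix a valid structure. Let $H(\alpha,\beta)$ be the following history. Its input is the canonical string for $\alpha$ and $\beta$, up to but excluding the mark of $f$. Every event is erased, with $w$ inserted at critical positions and nothing inserted elsewhere. This history is legal and has $\delta=1$ throughout.

Consider a first deviation from it by a legal decision. If the decision outputs a letter other than $w$, it causes damage or commits prematurely. Otherwise it is an erasure, since the current event is not $w$. It then inserts $w^j$ with $j\ge1$ and $(j,c)\ne(1,n)$, which raises $\delta$ and causes damage. So every deviation is lost. By validity and induction on the length, $H(\alpha,\beta)$ is allowed.

*Step 4: the next decision reveals whether $\alpha=\beta$.* Let the next event be $x_2$, the mark for $f=0$. It is at a critical position. The only legal decisions that avoid damage erase it and insert exactly one of $w$, $a_2^0$ and $a_2^1$.

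Suppose $w$ is inserted. The $n-1$ events before the mark of $g$ are fillers at noncritical positions, and any decision on them other than a silent erasure causes damage. So the history either becomes damaged or reaches the mark of $g$ without a commitment. Inserting $w$ is therefore lost, and so is the wrong commitment.

Let $\theta$ denote the event $x_2$ with the decision to insert $a_2^1$ and erase. The history $H(\alpha,\beta)\theta$ is always legal, and by validity

$$
H(\alpha,\beta)\,\theta \text{ is allowed}\iff\alpha\ne\beta. \tag{3}
$$

*Step 5: counting states.* All transfers within $H(\alpha,\beta)$ carry $0$. Cutting at the end of the first phase therefore gives $H(\alpha,\beta)=H_1(\alpha)H_2(\beta)$.

For each $\alpha$, use (3) to choose a module that rejects $H_1(\alpha)H_2(\alpha)\theta$. Record this module and its state after $H_1(\alpha)$, which exists because $H_1(\alpha)$ is allowed. If some $\alpha'\ne\alpha$ had the same record, the module would also reject $H_1(\alpha')H_2(\alpha)\theta$, contrary to (3). So the $2^k$ records are distinct, and the modules have at least $2^k$ states in total. ∎

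Taking $q=1$ shows that any method whose output is a valid modular edit structure of polynomial size must fail on some solvable instances. This holds whatever abstractions it uses and however long it runs.

**Remark 1.** The bound is nearly attained by the monolithic structure. In these systems, $G_1$ has $O(T^2)$ states, and every other component has a safe part of constant size. The monolithic AES, including the counter, thus has at most $2^{(m-1)q}(mq)^{O(m)}$ states. For $q=m\to\infty$, the lower bound is this quantity raised to the power $1-o(1)$.

**Remark 2.** The exact value of the limit matters. Under $\Phi_{n+1}$, an editor that inserts one available letter whenever the counter is full can handle $(n+1)(M+1)\ge\ell$ events. So every system built in Section IV becomes trivially enforceable when one more consecutive erasure is permitted.

## VI. THE STRICT EDIT CONSTRAINT

As the proof of Theorem 1 shows, $\Phi_n$ lets the editor erase every event whenever $L_{\rm safe}$ is infinite. A designer who wants genuine events to be delivered may prefer $\Phi_n^{\rm s}$. Lemma 1 yields hardness for this constraint too, now including $n=1$.

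**Theorem 4.** For every fixed $n\ge1$, enforceability under $\Phi_n^{\rm s}$ is PSPACE-complete for independent systems of deterministic acyclic components.

*Proof:* Membership holds because the editing game has polynomial length. For hardness, take the relay game from Theorem 1, which has no guarded choices. We first treat $n=1$.

*Construction.* Form the scripts with $d=1$, and delete the initial word $z_1^2$. Append the *suffix* $z_i^{B+1}$ to every script of each component $i>1$. Append the padding $x_1^{(m-1)(B+1)}$ to every accepting script of component $1$. Let $Z_i$ be the number of fillers in a resulting script of component $i$. Let $P$ be $m$ plus the sum, over the components, of the largest number of marks in such a script. Put $W=P+1$ and $R=2mW$.

Obtain a set $I_i$ of strings by three further changes.

- After each suffix or padding, append $W$ copies of $x_i$, called *reward marks*.
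- After the $j$th mark of component $i$, put a *block* of between $0$ and $R+1$ copies of a new letter $e_{i,j}$. The block letters of reward marks are *reward letters*.
- Replace the mark $u_i^b$ by $\gamma_i\gamma_iu_i^bu_i^b$, where $\gamma_i$ is new. This still counts as one mark.

Call a string of component $i$ *primed* if it contains at least $Z_i$ fillers and, in case $i$ has an editor choice, contains both $a_i^b$ and $u_i^b$ for some $b$. Consider the strings over the letters of $I_i$ and $a_i^0,a_i^1$ that are at most one letter longer than the longest string of $I_i$. Let $A_i$ consist of those that satisfy three conditions.

- (A1) The letters $e_{i,j}$ occur in nondecreasing order of $j$.
- (A2) There is at most one occurrence of a letter from $\{a_i^0,a_i^1\}$, and every $\gamma_i$ is preceded by such an occurrence.
- (A3) Each $e_{i,j}$ occurs at most $R$ times, except that reward letters are unrestricted if the string is not primed.

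The set $A_i$ is prefix-closed. Using new letters $\flat_i$ and $\sharp_i$, let $S_i$ be the prefix closure of $\sharp_i\flat_iA_i$. Let $L_i$ consist of $S_i$ and the prefixes of $\flat_iI_i$. Add a component $G_0$ whose language is the prefix closure of $v^{mW}$ and whose only unsafe string is $v^{mW}$.

All components have acyclic deterministic automata of polynomial size. For $A_i$, it suffices to store the length, the number of fillers, the current $j$, the number of copies of $e_{i,j}$, and a few flags.

*Suppose the system wins the relay game.* Under $\Phi_1^{\rm s}$, the event after an erased event must be delivered. The system first generates every $\flat_i$. It then follows the canonical string given by its winning strategy, without the initial word, and afterwards alternates padding marks with suffix fillers. In this order, every filler directly follows a mark.

After each mark, the system repeats the block letter until one copy is erased. By (A3), this takes at most $R+1$ copies. It then generates the next filler, which must be delivered. At an editor choice, one of the two copies of $\gamma_i$ is delivered, so by (A2) a unique $a_i^b$ has been output. The system takes $b$ as the editor's move and generates $u_i^b$ twice. One of these copies is delivered.

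The play is accepting, and after the suffixes all $m$ local outputs are primed. Each of the $mW$ reward blocks now forces an erasure, and the system generates $v$ directly after each one. All $mW$ copies of $v$ must be delivered, which is unsafe.

*Suppose the editor wins the relay game.* If a component starts with $\sharp_i$, the editor delivers all its events unchanged. If it starts with $\flat_i$, the editor inserts $\sharp_i$ before $\flat_i$, and inserts $a_i^b$ before the first $\gamma_i$. Here $b$ is given by the winning strategy if the marks of all earlier choices have occurred, and is $0$ otherwise.

In the components that start with $\flat_i$, and in $G_0$, the editor erases an event exactly when all of the following hold:

- the counter is $0$;
- no earlier copy of the same letter has been erased;
- the event is $v$, a filler, a block letter that is not a reward letter, or a reward letter of a component whose output is primed.

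This satisfies $\Phi_1^{\rm s}$ and makes at most $P+mW+1\le R$ erasures. Conditions (A1) and (A2) and the length bound hold by construction. Whether an output is primed is settled before its first reward letter. A violation of (A3) would therefore require $R+1$ copies of a letter, each arriving directly after an erasure, which is impossible.

So the editor can fail only if all $mW$ copies of $v$ arrive directly after erasures, in which case no $v$ is erased. Suppose this happens. At most $P<W$ erasures concern letters other than reward letters, and each component accounts for at most $W$ erasures of reward letters. Hence a reward letter is erased in every one of the components $1,\dots,m$. It follows that they all started with $\flat_i$, that the script of component $1$ is accepting, and that all their outputs are primed. In particular, every mark $u_i^b$ agrees with the inserted $a_i^b$, and no filler is erased. Thus every filler arrives directly after an erased block letter.

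Take any prefix of the input that contains no padding mark and no reward mark. Derive a string from it as follows. Keep the fillers and one copy of each mark. If a letter of the block of a mark is erased within the prefix, move the mark to the position of that letter. Delete everything else, and put $z_1^2$ in front. This preserves the order within each component, and every original filler now directly follows a mark. The derived string is therefore sparse.

The count behind (2) applies to the derived string. Its heights are nonnegative and sum to at most $B$. So no component has finished its suffix $z_i^{B+1}$ within such a prefix. Consequently, no reward mark occurs before component $1$ finishes its original script. At that moment component $1$ has height $B$, so the others have height $0$ and have not begun their suffixes. By Lemma 1, the string derived at that moment is the canonical string of an accepting play.

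The first $\gamma_i$ comes after the last filler of the preceding step, which belongs to component $i$. Marks were moved only to the right, so the marks of all earlier choices had occurred by then. The play therefore follows the editor's winning strategy, a contradiction. This proves the case $n=1$.

*Larger limits.* For $n>1$, add a component over new letters $p$ and $p'$. It generates the strings without $n$ consecutive copies of $p$, up to length $n(\Lambda+1)$, where $\Lambda$ bounds the total input length of the other components. Its safe strings are those without $p$, so $p$ must always be erased.

If the editor wins the relay game, it erases each $p$, delivers each $p'$, and treats the other events as above, ignoring the new component. A run of erasures then contains at most $n-1$ copies of $p$ and at most one other event.

If the system wins, it generates $p'p^{n-1}$ initially and after every delivered event of the other components. The counter is then at least $n$ after any erased event of those components. So the next event must be delivered, and the system's strategy above applies unchanged. ∎

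## VII. CONCLUSION

This paper showed that a constant limit on consecutive erasures is enough to make independent components behave like communicating ones. Under the constraint of [1] with any fixed $n\ge2$, the existence of an edit function is PSPACE-complete for deterministic acyclic components with disjoint alphabets. Under ETH, the exponent of monolithic synthesis can be improved by at most a constant factor. Unconditionally, a valid modular edit structure may need nearly as many states as the monolithic one. PSPACE-completeness persists on this class for every fixed $n\ge1$ when insertions do not reset the counter.

Two questions remain open. We have not determined the complexity under $\Phi_1$ for independent deterministic components, and we have not proved an analogue of Theorem 3 for the strict constraint.
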